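# Sharp Wasserstein rates for Stochastic Gradient Langevin Dynamics, with and without control variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a dataset of size $N$, Stochastic Gradient Langevin Dynamics (SGLD) is commonly run with a constant step size $\gamma=\eta/N$. Brosse, Durmus and Moulines gave three Wasserstein bounds of order $N^{-1/2}$ in this regime. They compare SGLD with Stochastic Gradient Descent (SGD), the control variate algorithm SGLDFP with Langevin Monte Carlo (LMC), and LMC with the posterior. We determine the exact order of the three distances between invariant measures. For i.i.d. data whose score has a continuous component and for small $\eta$, the distance between SGLD and SGD is almost surely of order $1/(N\sqrt\eta)$. Some condition on the data is necessary for this faster rate. The other two results need no new assumption. For an $m$-strongly convex and $L$-smooth potential on $\mathbb R^d$, minibatches of size $p$ and $N$ large, the worst-case distance between SGLDFP and LMC is of order $m^{-1/2}\min\{\gamma Ld/p,(\gamma Ld/p)^{1/2}\}$. The worst-case bias of LMC is of order $\gamma\sqrt{Ld}$ for $d\ge2$. These two bounds gain up to the square root of the condition number over the best previous ones, and we prove matching lower bounds.

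## 1 Introduction

A sampler that reads every observation at every iteration is of little use when the number $N$ of observations is large. SGLD [21] avoids this cost by running LMC with a gradient estimated on a minibatch. With a constant step size, its invariant measure carries a discretization error and a subsampling error. SGLDFP [4] reduces the second one with a control variate anchored at the mode of the posterior $\pi$.

Brosse, Durmus and Moulines [6, Theorem 2] compared these algorithms for step sizes $\gamma=\eta/N$. They showed that SGLDFP and LMC are within $O(N^{-1/2})$ of $\pi$ in Wasserstein distance, and that SGLD is within $O(N^{-1/2})$ of SGD. Since $N^{-1/2}$ is also the width of $\pi$, this leaves two questions. How small is the error of SGLDFP compared with this width? Does the Gaussian noise of SGLD move the law of SGD by a full posterior width, or by much less?

The first question has received much attention. For LMC with a Lipschitz Hessian, bounds linear in $\gamma$ are given in [7, 8]. In the worst case their leading term is $\kappa\gamma\sqrt{Ld}$, where $\kappa=L/m$. Pedrotti and Whalley [19] obtain $6\sqrt\kappa\,\gamma\sqrt{Ld}$ without using third derivatives. For stochastic gradients, first order bounds are proved in [14] for bounded noise, in [22] for uniformly sub-Gaussian noise, and by Paulin and Whalley [18] under a fourth moment condition. The last result covers SGLDFP, whose noise may grow linearly away from the mode. On the second question, we know of no improvement of the bound in [6].

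We answer both questions. In the setting of [6], we remove the remaining powers of $\kappa$ from the leading terms of the discretization error and of the subsampling error of SGLDFP. For large $N$, the resulting bounds are optimal jointly in $\gamma,L,m,d$ and $p$. We then show that, for data with a continuous component, SGLD and SGD are at distance of order $1/(N\sqrt\eta)$. For fixed $\eta$, the injected noise thus displaces the invariant measure by a vanishing fraction of the posterior width.

Section 3.1 treats LMC and SGLDFP, and Section 3.2 treats SGLD and SGD. Section 4 checks our condition on the data for regression models, and gives an example in which the rate $N^{-1/2}$ is exact. The proofs are in the appendices.

## 2 Preliminaries

The posterior is $\pi\propto e^{-U}$ on $\mathbb R^d$, with $U=\sum_{i=0}^NU_i$. Here $U_0$ comes from the prior and $U_i$ from the $i$-th observation. We keep the assumptions of [6].

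**H1.** Each $U_i$ is of class $C^4$, and $\sup_\theta\|\mathrm D^jU_i(\theta)\|\le\tilde L$ for $j=2,3,4$.

**H2.** $U$ is $m$-strongly convex.

**H3.** Each $U_i$ is convex.

Let $\theta^\star$ be the minimizer of $U$. A minibatch $S$ consists of $p$ independent uniform indices in $\{1,\dots,N\}$, and $\mathbb E_S$ is the average over $S$. Set
$$L=(N+1)\tilde L,\qquad \kappa=L/m,\qquad M=\sup_\theta\|\mathrm D^3U(\theta)\|\le L,\qquad \tau=\gamma L/p .$$
With $G_S=\nabla U_0+(N/p)\sum_{i\in S}\nabla U_i$, define
$$T(\theta)=\theta-\gamma\nabla U(\theta),\qquad \Phi_S(\theta)=\theta-\gamma G_S(\theta),\qquad \Phi^\star_S(\theta)=\Phi_S(\theta)+\gamma G_S(\theta^\star).$$
Given independent minibatches $S_k$ and standard Gaussian vectors $Z_k$, the four algorithms are
$$\begin{aligned}
\text{LMC:}&\quad\theta_{k+1}=T(\theta_k)+\sqrt{2\gamma}Z_{k+1},&
\text{SGLD:}&\quad\theta_{k+1}=\Phi_{S_{k+1}}(\theta_k)+\sqrt{2\gamma}Z_{k+1},\\
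\text{SGD:}&\quad\theta_{k+1}=\Phi_{S_{k+1}}(\theta_k),&
\text{SGLDFP:}&\quad\theta_{k+1}=\Phi^\star_{S_{k+1}}(\theta_k)+\sqrt{2\gamma}Z_{k+1}.
\end{aligned}$$

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$, and $\mathcal L(X)$ for the law of $X$. The letter $Z$ denotes a standard Gaussian vector independent of the other variables. $W_2$ is the Wasserstein distance on the set $\mathcal P_2$ of probability measures with a finite second moment. The next statement is a slight extension of [6, Lemma 1].

**Lemma 1.** Assume H1, H2, H3 and $\gamma\le1/L$. Let $R$ be the kernel of $\theta\mapsto\Phi(\theta)+sZ$, where $s\ge0$ and $\Phi$ is $T$, $\Phi_S$ or $\Phi_S^\star$. Then $R$ has a unique invariant measure $\pi_R\in\mathcal P_2$, and all its moments are finite. For $\nu\in\mathcal P_2$,
$$W_2(\nu R^n,\pi_R)\le(1-m\gamma)^{n/2}W_2(\nu,\pi_R),\qquad W_2(\nu,\pi_R)\le\frac{2}{m\gamma}W_2(\nu,\nu R).\tag{1}$$
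For LMC, the factor $2/(m\gamma)$ can be replaced by $1/(m\gamma)$.

*Proof.* See Appendix A.1. ∎

The invariant measures are denoted $\pi_{\rm LMC},\pi_{\rm SGLD},\pi_{\rm SGD}$ and $\pi_{\rm FP}$. By (1), the distance between the $n$-th iterates of two algorithms differs from the distance between their invariant measures by a geometrically decreasing term. We therefore work with the invariant measures. For them, [6, Theorem 2] gives, with a universal constant $C$,
$$W_2^2(\pi_{\rm LMC},\pi_{\rm FP})\le\frac{2\kappa\tau d}{m},\qquad W_2^2(\pi_{\rm LMC},\pi)\le C\kappa^3\gamma d,\qquad W_2^2(\pi_{\rm SGLD},\pi_{\rm SGD})\le\frac{2d}m.\tag{2}$$

## 3 Results

### 3.1 Wasserstein distances between $\pi_{\rm FP}$, $\pi_{\rm LMC}$ and $\pi$

In this section, $C$ denotes universal constants.

**Theorem 2.** Assume H1, H2 and H3, and let $\gamma\in(0,1/L]$.

i) For LMC and SGLDFP,
$$W_2(\pi_{\rm LMC},\pi_{\rm FP})\le\frac1{\sqrt m}\min\Big\{\sqrt{2\tau d},\ C\tau d\Big(1+\frac{\tau M}{m^{3/2}}\Big)\Big\}.$$

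ii) For LMC and the posterior,
$$W_2(\pi_{\rm LMC},\pi)\le\gamma\sqrt{Ld/2}+5\gamma Md/m .$$

*Proof.* See Appendices A.2 and A.3. ∎

When $m$ is of order $N$, the terms containing $M$ are of relative order $N^{-1/2}$. The other terms are attained by quadratic models.

**Theorem 3.** Let $\tilde L>0$, $m=n_0\tilde L$ for an integer $1\le n_0\le N/2$, and $\gamma\le1/(2L)$. Let $d,p\ge1$.

i) There are quadratic $U_0,\dots,U_N$ satisfying H1, H2 and H3 such that, for $\nu\in\{\pi_{\rm LMC},\pi\}$,
$$W_2(\nu,\pi_{\rm FP})\ge m^{-1/2}\big(\sqrt{1+\tau d/576}-1\big).$$

ii) There are quadratic $U_0,\dots,U_N$ satisfying H1, H2 and H3 such that $\pi_{\rm FP}=\pi_{\rm LMC}$ and $W_2(\pi_{\rm LMC},\pi)\ge\gamma\sqrt{L(d-1)}/4$.

*Proof.* See Appendix A.4. ∎

The condition $m\ge\kappa\max(\kappa,d)$ implies $M\le m^{3/2}$ and $Md/m\le\sqrt{Ld}$. It holds for all large $N$ under the standing assumption $\liminf m/N>0$ of [6]. The two theorems then combine as follows.

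**Corollary 4.** Assume H1, H2, H3, $\gamma\le1/L$ and $m\ge\kappa\max(\kappa,d)$. Then
$$W_2(\pi_{\rm FP},\pi)\le C\Big(\gamma\sqrt{Ld}+m^{-1/2}\min\{\tau d,\sqrt{\tau d}\}\Big).$$
For $d\ge2$ and the parameters of Theorem 3, this bound is attained up to a universal factor.

We compare this with [18, Theorem 1]. That result needs no third derivative but has a further restriction on $\gamma$. For SGLDFP it yields
$$W_2(\pi_{\rm FP},\pi)\le C\Big(\sqrt\kappa\,\gamma\sqrt{Ld}+m^{-1/2}\min\{\tau d\sqrt{1+\kappa/p},\sqrt{\tau d}\}\Big).$$
The factor $\sqrt{1+\kappa/p}$ comes from the fourth moment of the gradient noise, see (6), and is present in the model of Theorem 3-i). Corollary 4 removes both this factor and the factor $\sqrt\kappa$.

For example, take $p=1$, $\varepsilon\in(0,1)$ and $\gamma=\varepsilon/(CLd)$, and start from $\theta^\star$. By (1), accuracy $\varepsilon/\sqrt m$ is reached after $O(\kappa d\varepsilon^{-1}\log(2d/\varepsilon))$ evaluations of individual gradients. The bound of [18] calls for at least of the order of $\min\{\kappa^{3/2}d/\varepsilon,\kappa d/\varepsilon^2\}$ evaluations.

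As in [9, 17, 18], the proof of Theorem 2-i) absorbs the centered subsampling noise into the Gaussian noise. The new point is to spread each subsampling error over about $\kappa/p$ iterations, and to follow the conditional mean of the chain given the part already released. The auxiliary sequence used for this resembles the shifted processes of [2]. The proof of ii) uses the midpoint of two consecutive iterates. It relies on the cancellation that makes the scheme of [13] exact for Gaussian targets.

### 3.2 Wasserstein distance between $\pi_{\rm SGLD}$ and $\pi_{\rm SGD}$

We now use the randomness of the observations. The dimension, the minibatch size and the prior are fixed.

**H4.** For $i\ge1$, $U_i=\ell(\cdot,z_i)$, where $\ell$ is measurable and $z_1,z_2,\dots$ are i.i.d. The functions $U_0$ and $\ell(\cdot,z)$ satisfy H1 and H3 with a common $\tilde L$. For some $\tilde m>0$, almost surely, H2 holds with $m=\tilde mN$ for all large $N$. For some $\theta_\infty\in\mathbb R^d$, the vector $\nabla\ell(\theta_\infty,z_1)$ is centered and has moments of all orders.

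**H5.** There are $\alpha,\rho>0$ and $b\in\mathbb R^d$ with the following property. For every $\theta$ in the ball $B(\theta_\infty,\rho)$, the law of $p^{-1}\sum_{j=1}^p\nabla\ell(\theta,z_j)$ dominates $\alpha$ times the Lebesgue measure on $B(b,\rho)$.

H5 concerns the population. Once the data are drawn, the noise of SGD takes finitely many values.

**Theorem 5.** Assume H4 and H5. There are deterministic constants $\eta_0,c,C>0$ such that the following holds. Let $\eta=\eta_N\in[1/N,\eta_0]$ be a deterministic sequence, and set $\gamma=\eta/N$. Almost surely, for all large $N$,
$$\frac{c}{N\sqrt\eta}\le W_2(\pi_{\rm SGLD},\pi_{\rm SGD})\le\frac{C}{N\sqrt\eta}.$$

*Proof.* See Appendix B.2. ∎

For fixed $\eta$, the rate $N^{-1/2}$ in (2) becomes $N^{-1}$. The two rates agree only when $\eta$ is of order $1/N$. By (1), the same estimates hold, with other constants, for the iterates started at $\theta^\star$ once $n\ge C\eta^{-1}\log N$. Unlike in Section 3.1, the constants depend on $d$, $p$ and the model, and we do not track this dependence.

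The proof shows that $\pi_{\rm SGD}$ is within $O(1/N)$ of a density with Fisher information $O(1/\eta)$. Deducing the regularity of a stationary measure from a spectral gap at high frequencies is an idea of Bourgain [5]. We obtain the gap from the randomness of the data, in the spirit of the Alon–Roichman theorem [1].

The lower bound in Theorem 5 comes from an inequality valid for every dataset. The same computation extends the lower bound on $W_2(\pi_{\rm SGLD},\pi)$, proved in [6] for one-dimensional linear regression, to all models.

**Proposition 6.** Assume H1, H2, H3 and $\gamma\le1/(2L)$. Let $\sigma^2=\mathbb E_S|G_S(\theta^\star)|^2$. Then
$$W_2(\pi_{\rm SGLD},\pi_{\rm SGD})\ge\frac{d\sqrt m}{5L\sqrt{d+\gamma\sigma^2}},\qquad W_2(\pi_{\rm SGLD},\pi)\ge\sigma\sqrt{\frac{\gamma}{5L}}-\sqrt{\frac dm}.$$

*Proof.* See Appendix B.1. ∎

If $\sigma=0$, the first bound is of order $N^{-1/2}$ for every $\eta$. The third rate in (2) therefore cannot be improved under H1, H2 and H3 alone.

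## 4 Examples

**Regression.** Let $z=(x,y)$ with bounded covariates $x\in\mathbb R^d$, and let $\nabla\ell(\theta,z)=\{f(x^{\rm T}\theta)-y\}x+\lambda\theta$. We consider two models.

- In linear regression, $f(t)=t$ and $\lambda\ge0$. We assume that $y$ has all moments, and that $(x,y)$ has a density bounded below on some open set.
- In ridge logistic regression, $f(t)=1/(1+e^{-t})$, $y\in\{0,1\}$ and $\lambda>0$. We assume that, on some open set, the density of $x$ and the conditional probabilities of both labels are bounded below.

In both cases H4 holds, with $\theta_\infty$ the minimizer of the population risk. The Jacobian determinant of $x\mapsto\nabla\ell(\theta,z)$ is $(f-y)^{d-1}(f-y+f'\,x^{\rm T}\theta)$. For given $(\theta,x)$ it vanishes for at most two values of $y$. In the logistic case it is nonzero for at least one label. The inverse function theorem, with $\theta$ as a parameter, gives H5 for $p=1$. Convolution then gives it for all $p$.

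**Binary data.** The rate $N^{-1/2}$ can be exact even when the gradient noise is nondegenerate. Take $d=p=1$, $U_0=0$ and $U_i(\theta)=(\theta-z_i)^2/2$ with arbitrary $z_i\in\{-1,1\}$. Let $\varphi$ be the golden ratio and $\eta=1-\varphi^{-1}<1/2$. Then $\pi_{\rm SGD}$ is a Bernoulli convolution, and $\pi_{\rm SGLD}=\pi_{\rm SGD}*\mathcal N(0,s^2)$ with $s^2\ge1/N$.

We apply the argument of Erdős [11]. In this paragraph, $\pi$ without a subscript is the usual number. At $\xi_n=\pi\varphi^n/\eta$, the Fourier transform of $\pi_{\rm SGD}$ has modulus at least $c_\varphi=\prod_{j\in\mathbb Z}|\cos(\pi\varphi^j)|$. This product is positive, because $\varphi^j$ is within $\varphi^{-|j|}$ of an integer and never lies in $\mathbb Z+1/2$. Choose $n$ with $\sqrt N\le\xi_n\le\varphi\sqrt N$, and test against the $\xi_n$-Lipschitz function $e^{i\xi_n\theta}$. This gives
$$W_2(\pi_{\rm SGLD},\pi_{\rm SGD})\ge c_\varphi(1-e^{-1/2})/(\varphi\sqrt N).$$
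We do not know whether, for small $\eta$, H5 can be weakened to the invertibility of the covariance of the score.

## A Proofs of Lemma 1 and of Section 3.1

In this appendix, we normalize $\theta^\star=0$ and $U(0)=0$. The letter $C$ denotes universal constants.

### A.1 Proof of Lemma 1 and transport inequalities

$G_S$ is the gradient of a convex $L$-smooth function. Hence $\Gamma=G_S(x)-G_S(y)$ satisfies $|\Gamma|^2\le L\langle\Gamma,x-y\rangle$. For $\Phi=\Phi_S$ or $\Phi_S^\star$ and $\gamma\le1/L$, this gives
$$|\Phi(x)-\Phi(y)|^2\le|x-y|^2-\gamma\langle\Gamma,x-y\rangle\le|x-y|^2-\gamma^2|\Gamma|^2.\tag{3}$$
By H2, $\mathbb E_S|\Phi(x)-\Phi(y)|^r\le(1-m\gamma)|x-y|^r$ for all $r\ge2$. The map $T$ is $(1-m\gamma)$-Lipschitz. By synchronous coupling, $R$ is a strict contraction for the Wasserstein distance of each order $r\ge2$. The fixed point theorem gives $\pi_R$, its moments and the first bound in (1). The second follows from
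$$W_2(\nu,\pi_R)\le W_2(\nu,\nu R)+\sqrt{1-m\gamma}\,W_2(\nu,\pi_R).$$
For LMC the square root is absent. ∎

We use two classical inequalities. First, for square integrable random vectors $X$ and $V$, the laws of $X+tV$ solve the continuity equation with velocity $\mathbb E[V\mid X+tV]$. By [3, Theorem 8.3.1],
$$W_2(\mathcal L(X),\mathcal L(X+V))\le\int_0^1\big\|\mathbb E[V\mid X+tV]\big\|_2\,dt.\tag{4}$$
Second, if $\nu\propto e^{-f}$ with $f$ of class $C^2$ and $\lambda$-strongly convex, the logarithmic Sobolev and Talagrand inequalities [16] give
$$W_2(\mu,\nu)\le\lambda^{-1}\|\nabla\log(d\mu/d\nu)\|_{L^2(\mu)}.\tag{5}$$

The second bound in the next lemma is the Gaussian convolution inequality of [17, Theorem G.3], which is also proved there by stochastic localization.

**Lemma 7.** Let $\xi\in L^4$ be independent of $Z$, and let $s\ge0$. Then
$$\|\mathbb E[\xi\mid s\xi+Z]-\mathbb E\xi\|_2\le s\|\xi\|_4^2,\qquad W_2\big(\mathcal L(s(\xi-\mathbb E\xi)+Z),\mathcal L(Z)\big)\le\tfrac12s^2\|\xi\|_4^2 .$$

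*Proof.* Let $B$ be a Brownian motion independent of $\xi$. The martingale $\mu_t=\mathbb E[\xi\mid t\xi+B_t]$ satisfies $d\mu_t=\operatorname{Cov}(\xi\mid t\xi+B_t)\,dB'_t$ for a Brownian motion $B'$; see [10]. The Frobenius norm of this covariance is at most $\mathbb E[|\xi|^2\mid t\xi+B_t]$. Thus $\mathbb E|\mu_t-\mu_0|^2\le t\,\mathbb E|\xi|^4$, and $t=s^2$ gives the first bound. The second follows from the first and (4), with $X=Z$ and $V=s(\xi-\mathbb E\xi)$. ∎

### A.2 Proof of Theorem 2-i)

**Step 1: the noise and the square root bound.** Let
$$g_i=\nabla U_0-\nabla U_0(0)+N\{\nabla U_i-\nabla U_i(0)\}.$$
Then $g_i=\nabla f_i$, where $f_i$ is convex and $L$-smooth, $\min f_i=f_i(0)=0$, and $N^{-1}\sum_if_i=U$. Therefore $N^{-1}\sum_i|g_i(\theta)|^2$ is bounded both by $2LU(\theta)$ and by $L\langle\theta,\nabla U(\theta)\rangle$. The Hessians of $f_i$ and $U$ lie between $0$ and $L\,\mathrm{Id}$, so
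$$|g_i(\theta)-\nabla U(\theta)|^2\le L^2|\theta|^2\le2\kappa LU(\theta).$$

The noise $J(\theta)=\Phi_S^\star(\theta)-T(\theta)$ equals $-(\gamma/p)\sum_{i\in S}\{g_i(\theta)-\nabla U(\theta)\}$. For $p$ centered i.i.d. vectors, $\mathbb E|\sum_j\xi_j|^4\le p\,\mathbb E|\xi_1|^4+3p^2(\mathbb E|\xi_1|^2)^2$. Hence
$$\mathbb E_S|J(\theta)|^2\le\gamma\tau\min\{2U(\theta),\langle\theta,\nabla U(\theta)\rangle\},\qquad \mathbb E_S|J(\theta)|^4\le4\gamma^2\tau^2(3+\kappa/p)U(\theta)^2.\tag{6}$$

By (3) with $y=0$ and stationarity, $\int\langle\theta,\nabla U\rangle\,d\pi_{\rm FP}\le2d$. One synchronous step from an optimal coupling gives
$$W_2^2(\pi_{\rm LMC},\pi_{\rm FP})\le(1-m\gamma)W_2^2(\pi_{\rm LMC},\pi_{\rm FP})+2\gamma\tau d .$$
This proves the first bound in the minimum.

**Step 2: an auxiliary sequence.** Set $c_0=10^{-4}$ and $a=\min\{1,c_0p/\kappa\}$. Then
$$a\tau\le c_0m\gamma,\qquad 3+\kappa/p\le4/a.\tag{7}$$
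Index the minibatches and the Gaussian vectors by $\mathbb Z$. Let $(X_k)$ be the stationary SGLDFP chain, and let $(Y_k)$ be the stationary solution of
$$\Delta_{k+1}=\Phi^\star_{S_{k+1}}(X_k)-T(Y_k),\qquad O_{k+1}=a\Delta_{k+1}+\sqrt{2\gamma}Z_{k+1},\qquad Y_{k+1}=T(Y_k)+O_{k+1}.$$
Both are constructed by starting at time $-n$ and letting $n\to\infty$. The limits exist in every $L^r$, by Appendix A.1 and because $(1-a)T$ is a strict contraction. The pair $(X_k,Y_k)$ is a function of $(S_j,Z_j)_{j\le k}$, and
$$X_k-Y_k=(1-a)\Delta_k .$$

Write $D=X_0-Y_0$ and $\Gamma=G_{S_1}(X_0)-G_{S_1}(Y_0)$. Let $J$ be the noise at $Y_0$ for the minibatch $S_1$. Then $\Delta_1=(D-\gamma\Gamma)+J$. By (3) and $2\gamma|\Gamma||J|\le\gamma^2|\Gamma|^2+|J|^2$,
$$|\Delta_1|^2\le|D|^2+2\langle D,J\rangle+2|J|^2.$$
We square this inequality and use that $J$ is centered given $(X_0,Y_0)$:
$$\mathbb E|\Delta_1|^4\le\mathbb E|D|^4+12\,\mathbb E[|D|^2|J|^2]+8\,\mathbb E|J|^4 .$$
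Put $x=\|\Delta_1\|_4^2$ and $u=\|U(Y_0)\|_2$. Stationarity gives $\|D\|_4^2=(1-a)^2x$. With (6) and (7), we obtain
$$ax^2\le24\gamma\tau ux+128(\gamma\tau u)^2/a .$$
Solving this quadratic inequality and using (7) again,
$$ax\le29\gamma\tau u,\qquad a^2x\le29c_0m\gamma^2u.\tag{8}$$

**Step 3: the bound $u\le Cd$.** Let $\Pi_t$ be the projection onto the convex set $\{U\le t\}$, and define
$$\Psi(\theta)=\int_0^\infty|\theta-\Pi_t\theta|^2dt\le|\theta|^2U(\theta).$$
By convexity and smoothness, $|T(\theta)-z|^2\le|\theta-z|^2-2\gamma\{U(T(\theta))-U(z)\}$ for all $z$. Taking $z=\Pi_t\theta$ and integrating over $0\le t\le U(T(\theta))$, we get
$$\Psi(T(\theta))\le\Psi(\theta)-\gamma U(T(\theta))^2.\tag{9}$$
Since $|\nabla U|^2\le2LU$, we have $U(y+v)\le2U(y)+L|v|^2$. Now integrate the inequality $|y+v-\Pi_t(y+v)|^2\le|y-\Pi_ty+v|^2$ over $0\le t\le2U(y)+L|v|^2$. This gives
$$\Psi(y+v)\le\Psi(y)+\langle\psi(y),v\rangle+|v|^2\{2U(y)+L|v|^2\},\tag{10}$$
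where $\psi(y)=2\int_0^{U(y)}(y-\Pi_ty)\,dt$. Note that $|\psi(y)|\le2|y|U(y)\le(8/m)^{1/2}U(y)^{3/2}$.

Let $u_1=\|U(T(Y_0))\|_2$ and $\omega=\|O_1\|_4^2/\gamma$. From (8), $\|Z\|_4^2\le\sqrt3d$ and $m\gamma\le L\gamma\le1$,
$$\omega\le58c_0u+7d,\qquad u=\|U(Y_1)\|_2\le2u_1+\omega .$$
Together these imply $\omega\le0.02u_1+8d$.

Apply (9) at $\theta=Y_0$, and (10) at $y=T(Y_0)$ and $v=O_1$. Take expectations, using that $\mathbb E\Psi(Y_1)=\mathbb E\Psi(Y_0)$ and that $Z_1$ is centered given $Y_0$. Hölder's inequality and (8) yield
$$u_1^2\le(232c_0u)^{1/2}u_1^{3/2}+\omega(2u_1+\omega).$$
If $u_1>100d$, then $\omega\le0.1u_1$ and $u\le2.1u_1$. The right-hand side is then at most $u_1^2/2$, a contradiction. Hence $u_1\le100d$ and $u\le210d$.

If $a=1$, then $D=0$. Otherwise $\gamma/a=\tau/(c_0m)$. In both cases, (8) gives
$$a\|\Delta_1\|_4^2\le C\gamma\tau d,\qquad \|D\|_4^2\le C\tau^2d/m.\tag{11}$$

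**Step 4: the conditional mean.** Let $\mathcal G_k=\sigma(Y_j,\,j\le k)$ and $\hat X_k=\mathbb E[X_k\mid\mathcal G_k]$. The law $\hat\pi$ of $\hat X_k$ does not depend on $k$. Since $Y_0$ is $\mathcal G_0$-measurable,
$$\mathbb E[|X_0-\hat X_0|^2\mid\mathcal G_0]\le\mathbb E[|D|^2\mid\mathcal G_0].$$
By (11), it follows that
$$W_2(\hat\pi,\pi_{\rm FP})\le C\tau\sqrt{d/m}.\tag{12}$$
Moreover $\mathbb E[\hat X_1\mid\mathcal G_0]=\mathbb E[T(X_0)\mid\mathcal G_0]$. In the Taylor expansion of $T(X_0)$ at $\hat X_0$, the linear term is conditionally centered. Therefore
$$\|\mathbb E[\hat X_1\mid\mathcal G_0]-T(\hat X_0)\|_2\le\gamma\beta,\qquad \beta:=\tfrac12M\|D\|_4^2\le CM\tau^2d/m.\tag{13}$$

Next, $X_1=T(Y_0)+O_1+(1-a)\Delta_1$ and $\mathcal G_1=\mathcal G_0\vee\sigma(O_1)$. With $\bar\Delta=\mathbb E[\Delta_1\mid\mathcal G_0]$,
$$\hat X_1-\mathbb E[\hat X_1\mid\mathcal G_0]=\big\{a(\Delta_1-\bar\Delta)+\sqrt{2\gamma}Z_1\big\}+(1-a)\big\{\mathbb E[\Delta_1\mid\mathcal G_0,O_1]-\bar\Delta\big\}.$$
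Given $\mathcal G_0$, the vector $Z_1$ is standard Gaussian and independent of $\Delta_1$. Apply Lemma 7 conditionally, with $s=a/\sqrt{2\gamma}$. Its second bound handles the first bracket, and its first bound handles the second. The conditional law of the left-hand side is thus within $W_2$-distance
$$e:=a(2\gamma)^{-1/2}\,\mathbb E[|\Delta_1|^4\mid\mathcal G_0]^{1/2}$$
of $\mathcal N(0,2\gamma\,\mathrm{Id})$. By (11), $\mathbb Ee^2\le C\gamma\tau^2d^2$.

Let $W=W_2(\hat\pi,\pi_{\rm LMC})$. Using independent extra randomness, take $\vartheta\sim\pi_{\rm LMC}$ with $\|\hat X_0-\vartheta\|_2=W$. The random measures $\mathcal L(\hat X_1\mid\mathcal G_0)$ and $\mathcal N(T(\vartheta),2\gamma\,\mathrm{Id})$ have averages $\hat\pi$ and $\pi_{\rm LMC}$. Recall that $W_2^2$ is jointly convex, and that it equals the squared distance between the means plus $W_2^2$ between the centered laws. With (13),
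$$W^2\le\{(1-m\gamma)W+\gamma\beta\}^2+\mathbb Ee^2\le(1-m\gamma)W^2+\gamma\beta^2/m+C\gamma\tau^2d^2 .$$
Hence $W\le\beta/m+C\tau d/\sqrt m$. Adding (12) proves the second bound. ∎

### A.3 Proof of Theorem 2-ii)

Write $H=\nabla^2U$ and $\tilde\pi\propto\exp(-U+\gamma|\nabla U|^2/4)$. This density is integrable because $|\nabla U|^2\le2LU$. Let $X\sim\tilde\pi$, and let $X'$ be the result of one LMC step from $X$. Put $V=(X'-X)/2$ and $Y=X+V$. The density of $(X,V)$ is proportional to $e^{-F}$, where
$$F(x,v)=U(x)+\langle\nabla U(x),v\rangle+|v|^2/\gamma\ \ge\ U(x)/4+|v|^2/(3\gamma).$$
The lower bound justifies the integrations by parts below. For $t\in[0,1]$ and $x=y-tv$,
$$\nabla_v\{F(y-tv,v)\}=(1-t)\nabla U(x)+\{(2/\gamma)\mathrm{Id}-tH(x)\}v.\tag{14}$$
For $t=1$, the scalar product of (14) with $v$ is at least $|v|^2/\gamma$. Integrating by parts against $v$ and $|v|^2v$ gives $\mathbb E|V|^2\le\gamma d$ and $\mathbb E|V|^4\le\gamma^2d(d+2)$. Thus
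$$e:=M\|V\|_4^2\le\sqrt3\,\gamma Md .$$

*The law of $Y$ and $\pi$.* The gradient of the log-density of $Y$, evaluated at $Y$, is $-\mathbb E[\nabla U(X)+H(X)V\mid Y]$. By Taylor's formula, $|\nabla U(X)+H(X)V-\nabla U(Y)|\le M|V|^2/2$. So (5) gives $W_2(\mathcal L(Y),\pi)\le e/(2m)$.

*The measures $\tilde\pi$ and $\pi_{\rm LMC}$.* Compare the law of $V$ given $Y=y$ with the centered Gaussian law of precision $(2/\gamma)\mathrm{Id}-H(y)\succeq\gamma^{-1}\mathrm{Id}$. By (14) with $t=1$, the gradients of their log-densities differ by at most $M|v|^2$. By (5), there is a vector $V'$, centered Gaussian given $Y$, with $\|V-V'\|_2\le\gamma e$.

The vectors $Y-V'$ and $Y+V'$ have the same law, while $X=Y-V$ and $X'=Y+V$. Hence $W_2(\mathcal L(X),\mathcal L(X'))\le2\gamma e$. Lemma 1 gives $W_2(\tilde\pi,\pi_{\rm LMC})\le2e/m$.

*The measure $\tilde\pi$ and the law of $Y$.* Let $X_t=X+tV$. The right-hand side of (14), evaluated at $(X,V)$, is centered given $X_t$. Replacing $H(X)$ by $H(X_t)$ changes it by at most $t^2M|V|^2$. Since $(2/\gamma)\mathrm{Id}-tH(X_t)\succeq\gamma^{-1}\mathrm{Id}$,
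$$\|\mathbb E[V\mid X_t]\|_2\le\gamma(1-t)\|\nabla U(X)\|_2+\gamma t^2e .$$
An integration by parts under $\tilde\pi$ gives
$$\int\langle\nabla U,(\mathrm{Id}-\gamma H/2)\nabla U\rangle\,d\tilde\pi=\int\operatorname{Tr}H\,d\tilde\pi\le Ld,$$
so $\|\nabla U(X)\|_2^2\le2Ld$. By (4), $W_2(\tilde\pi,\mathcal L(Y))\le\gamma\sqrt{Ld/2}+\gamma e/3$.

As $\gamma\le1/m$, the three bounds add up to at most $\gamma\sqrt{Ld/2}+17e/(6m)$. Finally, $17\sqrt3/6<5$. ∎

### A.4 Proof of Theorem 3

**Proof of i).** Take $U_i(\theta)=\tilde L|\theta|^2/2$ for $1\le i\le n_0$, and $U_i=0$ otherwise. Then $\Phi_S^\star(\theta)=(1-\gamma A)\theta$, where $A$ is $N\tilde L/p$ times a binomial variable with parameters $(p,n_0/N)$. We have
$$0\le\gamma A\le1/2,\qquad \mathbb EA=m,\qquad \operatorname{Var}A\ge Lm/(4p).$$

Let $B=(1-\gamma A)^2$. Conditioning on the minibatches shows that $\pi_{\rm FP}=\mathcal L(\sqrt\Sigma Z)$. Here $\Sigma$ has the same law as $B\Sigma+2\gamma$, with $B$ independent of $\Sigma$. Both $\pi$ and $\pi_{\rm LMC}$ are centered isotropic Gaussian laws. Their variances per coordinate are the first two terms of
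$$\frac1m\le\frac{2\gamma}{1-(1-\gamma m)^2}\le\frac{2\gamma}{1-\mathbb EB}=\mathbb E\Sigma=:\bar\Sigma .$$

The variable $\Sigma-\bar\Sigma$ has the same law as $B(\Sigma-\bar\Sigma)+\bar\Sigma(B-\mathbb EB)$. Let $v$ and $v_3$ be its second and third moments. Taking second moments,
$$\frac v{\bar\Sigma^2}=\frac{\operatorname{Var}B}{1-\mathbb EB^2}\in[\tau/16,1].$$
The lower bound uses $\operatorname{Var}B\ge\gamma^2\operatorname{Var}A$ and $1-\mathbb EB^2\le4\gamma m$. The upper bound uses $\operatorname{Var}B\le\mathbb E(1-B)^2\le1-\mathbb EB^2$. Taking third moments and using $0\le B\le1$,
$$(1-\mathbb EB^3)v_3=3\bar\Sigma v\operatorname{Cov}(B^2,B)+\bar\Sigma^3\mathbb E(B-\mathbb EB)^3\le(6\bar\Sigma v+\bar\Sigma^3)\operatorname{Var}B.$$
Since $1-\mathbb EB^3\ge1-\mathbb EB^2$, we get $v_3\le7\bar\Sigma v$.

For an independent copy $\Sigma'$ of $\Sigma$,
$$\mathbb E[(\Sigma-\Sigma')^2(\Sigma+\Sigma')]=2v_3+4\bar\Sigma v\le18\bar\Sigma v .$$
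By the Cauchy–Schwarz inequality,
$$(2v)^2\le\mathbb E[(\sqrt\Sigma-\sqrt{\Sigma'})^2]\ \mathbb E[(\Sigma-\Sigma')^2(\sqrt\Sigma+\sqrt{\Sigma'})^2]\le72\,\bar\Sigma v\operatorname{Var}\sqrt\Sigma .$$
Thus $\operatorname{Var}\sqrt\Sigma\ge\tau\bar\Sigma/288$. As $(\mathbb E|Z|)^2\ge d/2$,
$$\operatorname{Var}(\sqrt\Sigma|Z|)\ge\bar\Sigma\,(\operatorname{Var}|Z|+\tau d/576).$$
The distance $W_2$ is at least the difference between the standard deviations of the norm under the two measures. Hence
$$W_2(\nu,\pi_{\rm FP})\ge\bar\Sigma^{1/2}\big\{(\operatorname{Var}|Z|+\tau d/576)^{1/2}-(\operatorname{Var}|Z|)^{1/2}\big\}.$$
The claim follows from $\operatorname{Var}|Z|\le1$ and $\bar\Sigma\ge1/m$.

**Proof of ii).** Take all the $U_i$ equal, with $\nabla^2U=H=\operatorname{diag}(m,L,\dots,L)$. Then $\pi=\mathcal N(0,H^{-1})$ and $\pi_{\rm FP}=\pi_{\rm LMC}=\mathcal N(0,(H-\gamma H^2/2)^{-1})$. In each of the last $d-1$ coordinates, the standard deviations differ by $L^{-1/2}\{(1-\gamma L/2)^{-1/2}-1\}\ge\gamma\sqrt L/4$. ∎

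## B Proofs of Section 3.2

### B.1 Proof of Proposition 6

Take $\theta^\star=0$. Set $V(\theta)=\langle\theta,\nabla U(\theta)\rangle$ and $F=2V-\gamma\,\mathbb E_S|G_S|^2$. Then $\mathbb E_S|\Phi_S(\theta)|^2=|\theta|^2-\gamma F(\theta)$, so stationarity gives
$$\int F\,d\pi_{\rm SGLD}=2d,\qquad\int F\,d\pi_{\rm SGD}=0.$$
Since $\mathbb E_S|G_S(\theta)-G_S(0)|^2\le LV(\theta)$, we have $\sigma^2/2-LV\le\mathbb E_S|G_S|^2\le2\sigma^2+2LV$. Hence
$$m|\theta|^2-2\gamma\sigma^2\le F(\theta)\le\tfrac52L|\theta|^2-\tfrac12\gamma\sigma^2.\tag{15}$$

By the left inequality, both measures have second moment at most $s^2=2(d+\gamma\sigma^2)/m$. Moreover,
$$|\nabla F(\theta)|\le4L|\theta|+2\gamma L(L|\theta|+\sigma)\le5L|\theta|+Ls.$$
Integrating $\nabla F$ along the segments of an optimal coupling gives $2d\le6Ls\,W_2(\pi_{\rm SGLD},\pi_{\rm SGD})$. This implies the first bound.

By the right inequality in (15), $\int|\theta|^2d\pi_{\rm SGLD}\ge\gamma\sigma^2/(5L)$. On the other hand, $m\int|\theta|^2d\pi\le\int V\,d\pi=d$. The second bound follows from the triangle inequality. ∎

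### B.2 Proof of Theorem 5

Here $C$ denotes deterministic constants that depend on the model, but not on $N$ or $\eta$. We decrease $\eta_0\le1$ finitely many times, which leaves the constants already obtained valid. All statements hold almost surely for $N$ large enough.

By the law of large numbers, $|\theta^\star-\theta_\infty|\le|\nabla U(\theta_\infty)|/m\to0$. By H1, Jensen's inequality and the law of large numbers again, for each $k\ge1$ there is a constant $C$ with
$$\mathbb E_S|G_S(\theta^\star)/N|^k\le C.\tag{16}$$
In particular, $d+\gamma\sigma^2\le C\eta N$. Proposition 6 then gives the lower bound.

For the upper bound, take $\eta_0$ so small that $\gamma L\le1/(2d)$. Each $\Phi_S$ is then a $C^3$ diffeomorphism of $\mathbb R^d$. Its inverse is $2$-Lipschitz, and $1/2\le\det\mathrm D\Phi_S\le1$.

#### B.2.1 A Poincaré inequality at the scale of one step

Let $h=\rho/(6\sqrt d)$. Let $\mathcal Q$ be the family of cubes of side $3h\eta$, parallel to the axes, that have vertices in $h\eta\mathbb Z^d$ and lie in $B(\theta_\infty,\rho)$. Their diameter is $\rho\eta/2$, and there are at most $CN^d$ of them. Write $|Q|$ for the volume of $Q$, and $f_Q$ for the mean of $f$ on $Q$.

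**Lemma 8.** Almost surely, for large $N$, every $Q\in\mathcal Q$, every $\Lambda>0$ and all $\Lambda$-Lipschitz functions $f,g:\mathbb R^d\to\mathbb R$,
$$\int_Q|f-f_Q|^2\le C\int_Q\mathbb E_S|f-g\circ\Phi_S|^2+C|Q|\big(\Lambda N^{-d-3}\operatorname{diam}Q\big)^2.$$

The functions $f$ and $g$ may depend on the data.

*Proof.* Fix $Q$ and let $Q'=Q-\eta b$. Divide each side of $Q$ and of $Q'$ into $N^{d+3}$ equal parts. Let $\mathcal H$ be the space of pairs $(f,g)$ of functions on $Q$ and $Q'$ that are constant on the resulting cells and satisfy $f_Q=0$. We give it the squared norm $\int_Qf^2+\int_{Q'}g^2$. Its dimension is at most $2N^{d(d+3)}$.

For a $p$-tuple $\mathbf z$ of observations, let $\Phi_{\mathbf z}$ be the corresponding SGD map. Define a quadratic form on $\mathcal H$ by
$$K_{\mathbf z}(f,g)=\int_{Q\cap\Phi_{\mathbf z}^{-1}(Q')}|f-g\circ\Phi_{\mathbf z}|^2 .$$
The bound on the determinant gives $0\preceq K_{\mathbf z}\preceq4\,\mathrm{Id}$.

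For $\theta\in Q$, $\theta'\in Q'$ and $N$ large, the point $(\theta-\theta')/\eta-\nabla U_0(\theta)/N$ lies in $B(b,\rho)$. So if $\mathbf z$ has i.i.d. entries, H5 shows that the law of $\Phi_{\mathbf z}(\theta)$ dominates $\alpha\eta^{-d}$ times the Lebesgue measure on $Q'$. As $f_Q=0$,
$$\mathbb EK_{\mathbf z}(f,g)\ge\alpha\eta^{-d}\int_Q\int_{Q'}|f(\theta)-g(\theta')|^2\,d\theta'd\theta=\mu\,\|(f,g)\|^2,\qquad\mu=\alpha(3h)^d.$$

We use the matrix Chernoff inequality [20, Theorem 1.1] in the following form. Consider $n$ i.i.d. symmetric operators on $\mathcal H$ that lie between $0$ and $4\,\mathrm{Id}$ and have mean at least $\mu\,\mathrm{Id}$. Their average is at least $(\mu/2)\mathrm{Id}$, except with probability at most $\epsilon_N=\dim(\mathcal H)\,e^{-n\mu/32}$.

Take $n=\lfloor N/p\rfloor$. As in [12], each permutation of the data provides $n$ disjoint $p$-tuples, to which this bound applies. By Markov's inequality, with probability at least $1-2\epsilon_N$ its conclusion holds for at least half of the permutations. Averaging over all permutations shows that the mean of $K_{\mathbf z}$ over minibatches with distinct indices is at least $(\mu/4)\mathrm{Id}$. For large $N$, at least half of all minibatches have distinct indices. The mean of $K_{\mathbf z}$ over all minibatches is then at least $(\mu/8)\mathrm{Id}$.

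The sequence $N^d\epsilon_N$ is summable. By the Borel–Cantelli lemma, almost surely this holds for all $Q\in\mathcal Q$ and all large $N$.

Given Lipschitz functions $f$ and $g$, subtract $f_Q$ from both and replace them by their cell averages. The replacement changes them by at most $\Lambda N^{-d-3}\operatorname{diam}Q$, on $Q$ and $Q'$ respectively. It produces an element of $\mathcal H$, and the triangle inequality concludes the proof. ∎

#### B.2.2 Control of the Fisher information

Use the coordinates $x=(\theta-\theta^\star)/\sqrt\eta$. The inequality of Lemma 8 keeps its form under this change of variables. The SGD map becomes
$$\phi_S(x)=x-\sqrt\eta\,G_S(\theta^\star+\sqrt\eta x)/N .$$
Let $\chi$ be the density of $Z/N$. Let $q$ be the invariant density of the chain $x\mapsto\phi_S(x)+Z/N$. By Lemma 1, $q$ is the convolution of $\chi$ with a probability measure that has all moments. It is therefore a positive Schwartz function, and $\sup|\mathrm D^3q|\le CN^{d+3}$.

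**Lemma 9.** If $\eta_0$ is small enough, then almost surely, for large $N$, $\int|\nabla q|^2/q\le C$.

*Proof.* Let $w(x)=(1+|x|^2)^r$ and $\|f\|_w^2=\int|f|^2w$. The integer $r>\max\{d,2/\tilde m\}$ is fixed in Step 2. The constants $C$ and $\eta_0$ may depend on $r$. Constants denoted $C_1$ depend only on $d$ and $\tilde L$. Write $A=\nabla^2q$ and $B_R=B(0,R)$.

**Step 1: drift and lower order terms.** The increment $v=\phi_S(x)-x$ satisfies
$$\langle x,\mathbb E_Sv\rangle\le-\tilde m\eta|x|^2,\qquad|v|\le\sqrt\eta\,|G_S(\theta^\star)|/N+2\tilde L\eta|x| .$$
Taylor's formula and (16) give
$$\mathbb E_S\,w(\phi_S(x))\le(1-2r\tilde m\eta+C\eta^2)w(x)+C\eta(1+|x|^2)^{r-1}.$$
Also $\chi*w\le(1+CN^{-2})w$, and $N^{-2}\le\eta^2$. So for some constant $R$ and for $\eta_0$ small enough,
$$\mathbb E_S\,w\circ\phi_S\le(1-r\tilde m\eta)w+C\eta\mathbf 1_{B_R}\le2w,\qquad\chi*w\le(1+\eta)w.\tag{17}$$
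By stationarity and $r\tilde m>2$, it follows that $\int wq\le C$.

On a unit cube $P$, for every $\epsilon>0$, the standard interpolation inequality reads
$$\int_P(q^2+|\nabla q|^2)\le\epsilon\int_P|A|^2+C_\epsilon\Big(\int_Pq\Big)^2.$$
Multiply by $\sup_Pw\le C\inf_Pw$, use $\int_Pq\le1$, and sum over a tiling of $\mathbb R^d$. For $\epsilon$ small enough, this yields
$$\|q\|_w+\|\nabla q\|_w\le\|A\|_w+C.\tag{18}$$

**Step 2: the stationary equation.** Let $\psi_S=\phi_S^{-1}$ and $q_S=(q\circ\psi_S)\det\mathrm D\psi_S$. Stationarity means that $q=\chi*\mathbb E_Sq_S$.

By H1, the norms of $\mathrm D\phi_S-\mathrm{Id}$, $\mathrm D^2\phi_S$ and $\mathrm D^3\phi_S$ are at most $C_1\eta$. The same then holds for $\psi_S$. By the chain rule,
$$|\nabla^2q_S-A\circ\psi_S|\le C_1\eta\,(|A|+|\nabla q|+q)\circ\psi_S .$$
For any $f$, a change of variables, Jensen's inequality and (17) give
$$\mathbb E_S\|f\circ\psi_S\|_w^2\le\int|f|^2\,\mathbb E_S\,w\circ\phi_S\le2\|f\|_w^2,\qquad\|\chi*f\|_w^2\le(1+\eta)\|f\|_w^2 .$$
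Put $\bar A=\mathbb E_S[A\circ\psi_S]$. These bounds and (18) give $\|\bar A\|_w^2\le2\|A\|_w^2$ and
$$\|A\|_w\le(1+\eta)^{1/2}\big(\|\bar A\|_w+C_1\eta\|A\|_w+C\eta\big).$$
After squaring, with a new $C_1$,
$$\|A\|_w^2\le\|\bar A\|_w^2+C_1\eta\|A\|_w^2+C\eta.\tag{19}$$

Let $\mathcal E=\int\mathbb E_S|A-\bar A\circ\phi_S|^2$. By the variance identity, (17), $w\ge1$ and $\det\mathrm D\phi_S\ge1/2$,
$$\begin{aligned}\|\bar A\|_w^2&=\mathbb E_S\|A\circ\psi_S\|_w^2-\mathbb E_S\|A\circ\psi_S-\bar A\|_w^2\\&\le(1-r\tilde m\eta)\|A\|_w^2+C\eta\int_{B_R}|A|^2-\tfrac12\mathcal E .\end{aligned}$$
The constant $C_1$ in (19) does not depend on $r$, so we may fix $r$ with $r\tilde m\ge C_1+1$. Then, for a constant $C_2$,
$$\|A\|_w^2+\frac{\mathcal E}{2\eta}\le C_2\Big(1+\int_{B_R}|A|^2\Big).\tag{20}$$

**Step 3: the local term.** In the new coordinates, the cubes of $\mathcal Q$ have side $3h\sqrt\eta$. Recall that $\theta^\star\to\theta_\infty$. For $\eta_0$ small and $N$ large, each point of $B_{R+1}$ therefore lies in the central subcube, of side $h\sqrt\eta$, of some $Q\in\mathcal Q$ contained in $B_{R+2}$. For $|v|\le h\sqrt\eta$, the integral of $|A(\cdot+v)-A|^2$ over this subcube is at most $4\int_Q|A-A_Q|^2$.

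The entries of $A$ and $\bar A$ are $CN^{d+3}$-Lipschitz. Apply Lemma 8 to each pair of corresponding entries, and sum over these cubes. Almost every point lies in at most $3^d$ of them, so
$$\int_{B_{R+1}}|A(x+v)-A(x)|^2dx\le C(\mathcal E+\eta)\qquad\text{for }|v|\le h\sqrt\eta .$$

Let $h\sqrt\eta\le t\le1$ and $|v|\le t$. Cutting $v$ into $\lceil t/(h\sqrt\eta)\rceil$ equal parts gives
$$\int_{B_R}|A(x+v)-A(x)|^2dx\le Ct^2(\mathcal E/\eta+1).$$
Let $\zeta$ be a fixed smooth probability density supported in $B_1$, and let $\zeta_t=t^{-d}\zeta(\cdot/t)$. By Jensen's inequality, the last bound also holds for $\int_{B_R}|\zeta_t*A-A|^2$. Since $q$ is a probability density, $|\zeta_t*A|=|(\nabla^2\zeta_t)*q|\le Ct^{-d-2}$. Hence, for a constant $C_3$ independent of $t$,
$$\int_{B_R}|A|^2\le C_3\big(t^2\mathcal E/\eta+t^{-2d-4}\big).$$
Fix $t\le1$ with $C_2C_3t^2\le1/2$, and decrease $\eta_0$ so that $h\sqrt{\eta_0}\le t$. The term in $\mathcal E$ is then absorbed by the left-hand side of (20). We obtain $\|A\|_w\le C$, and by (18) also $\|\nabla q\|_w\le C$.

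**Step 4: the Fisher information.** We use a weighted form of an inequality of Lions and Villani [15]. For $\epsilon>0$, let $f_j=(\partial_jq)^2/(q+\epsilon)$. An integration by parts gives
$$\|f_j\|_w^2=-\int w(\partial_jq)^3\,\partial_j\Big(\frac1{q+\epsilon}\Big)=\int f_j\,\big(3w\,\partial_j^2q+\partial_jw\,\partial_jq\big).$$
Since $|\nabla w|\le rw$, we get $\|f_j\|_w\le3\|A\|_w+r\|\nabla q\|_w\le C$. Since $1/w$ is integrable, the Cauchy–Schwarz inequality gives $\int f_j\le C$. Let $\epsilon\to0$ and sum over $j$. ∎

#### B.2.3 End of the proof

Let $\nu$ be the image of $q$ in the original coordinates; we also write $\nu$ for its density. It is invariant for $\theta\mapsto\Phi_S(\theta)+\sqrt\eta Z/N$. By Lemma 9, its Fisher information $I=\int|\nabla\nu|^2/\nu$ is at most $C/\eta$.

One synchronous step from an optimal coupling gives
$$W_2^2(\nu,\pi_{\rm SGD})\le(1-m\gamma)W_2^2(\nu,\pi_{\rm SGD})+d\eta/N^2.$$
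Since $m\gamma=\tilde m\eta$, it follows that $W_2(\nu,\pi_{\rm SGD})\le(d/\tilde m)^{1/2}/N$.

Now let $X\sim\nu$, $s=2\gamma-\eta/N^2>0$ and $V=\sqrt sZ$. By the invariance of $\nu$, one SGLD step from $\nu$ has the law of $X+V$. An integration by parts gives
$$\mathbb E[V\mid X+tV]=-ts\,\mathbb E[\nabla\log\nu(X)\mid X+tV].$$
By (4), $W_2(\nu,\mathcal L(X+V))\le s\sqrt I/2\le\gamma\sqrt I$. The second inequality in (1) then yields
$$W_2(\nu,\pi_{\rm SGLD})\le\frac{2\sqrt I}{m}\le\frac{C}{N\sqrt\eta}.$$
The triangle inequality completes the proof. ∎
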